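# The Exact Cost of Learning Slowdown on Service Platforms

Claude

*Autonomous unpublished manuscript*

**Problem definition:** Clients of unknown type stay on a platform for a limited time and generate jobs that must be routed at once to first-come-first-served servers. A match reveals its reward only on completion, so backlog delays learning. We determine what this delay costs under the best possible policy. **Methodology/results:** Let $\lambda$ be the job rate of one client and $N$ its mean number of jobs. For smooth type distributions, the optimal loss per period is asymptotic to $\frac{\lambda}{2}\operatorname{tr}H^{-1}+\mathcal C\log^2N/N$ as $\lambda\to0$ and $N\to\infty$ at any relative speed. Here $H$ is the Hessian of the oracle dual problem and $\mathcal C$ is explicit. With immediate feedback only the second term remains. Over all type distributions and any number of servers, the share of payoff lost with long-lived clients is at most one half, and this is tight. For small $\lambda$ the worst-case share is $(\kappa+o(1))\sqrt\lambda$, with $\kappa$ an explicit Gaussian constant. Two algorithms attain these limits. **Managerial implications:** Delayed feedback is the main source of regret once $N/\log^2N$ far exceeds the number of active clients. In a thick market with diverse clients, a learning platform gains nothing to first order by queueing work to smooth out client turnover.

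**Key words:** service platforms; matching; Bayesian bandits; delayed feedback; queueing; lower bounds

## 1. Introduction

On an appointment-based platform, a backlog keeps a valuable server busy when demand dips. It also postpones the moment at which the platform finds out whether that server suits a new client. If the backlog is long, the client has left by then.

Sun, Chai and Zhao (henceforth SCZ) call this effect *learning slowdown*. They ask how to characterize it and how much it contributes to regret. For permanent job types they prove sublinear regret bounds in which one term involves the maximal queue length. An upper bound cannot show that the effect is unavoidable, however, and with permanent types the loss per period vanishes anyway. SCZ also simulate a system whose clients arrive, generate jobs and leave (their §6.2 and §EC.3.2). There a visible gap remains, which they do not analyze.

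We answer both questions for systems with client turnover. We impose no waiting cost and no limit on queue lengths, so a platform that knew the types would lose nothing. Our contributions are as follows.

- **The optimal regret, with exact constants.** Theorem 1 splits the optimal loss into an exploration cost and a slowdown cost. Immediate feedback removes exactly the latter. The lower bound covers every policy. It is attained by a sequential test followed by the queue-based routing rule of SCZ.
- **The exact worst case.** Theorem 2 drops all assumptions on the type distribution. Slowdown can destroy half of the oracle payoff and never more. In thick markets the worst case follows a square-root law whose constant does not depend on the number of servers. A gated form of Thompson sampling attains both bounds.

**Organization.** Section 2 reviews related work. Sections 3 and 4 give the model and algorithms. Section 5 states the results, Section 6 discusses them, and Section 7 concludes. Proofs are in the E-Companion.

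## 2. Literature Review

Two papers besides SCZ are closest. Johari et al. (2021) find the exact $\log N/N$ loss for finitely many hidden types. Their market is a continuum with immediate feedback, so it has neither aggregate fluctuations nor queueing delay. Hsu et al. (2022) treat a random finite population and observe that server-side queues obstruct learning. They remove these queues by holding tasks on the client side, and obtain an upper bound of order $N^{-1/2}$, up to a logarithm, and a lower bound of order $\log N/N$. We keep the server-side queues and obtain matching bounds.

Exogenous delay costs only an additive term in stochastic bandits (Joulani et al. 2013). Fu and Modiano (2021) and Lykouris and Weng (2024) handle delay created by queues, and van Kempen et al. (2024) obtain polylogarithmic regret for skill-based routing. In these papers the unknown parameters are permanent, so late feedback is still useful.

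Several ingredients are borrowed. The $\log^2N$ Bayes regret of a single bandit, the form of its constant, and our confidence level are due to Lai (1987). We use the change of measure in Garivier et al. (2019), successive elimination (Even-Dar et al. 2006), exploration at fixed shadow prices (Johari et al. 2021), and drift-plus-penalty analysis (Neely 2010). Inverse-Hessian terms are familiar from the bias of sample-average optimization (Shapiro et al. 2009). Factors of one half occur with known rewards in loss systems (Levi and Radovanović 2010) and stationary prophet inequalities (Kessel et al. 2021), and square-root losses occur in multi-unit allocation (Alaei 2014). Those losses come from hard constraints on inventory. Here unlimited buffers are available, and the need to learn limits their use.

## 3. Model

**Notations.** We write $\|X\|_2=(\mathbb EX^2)^{1/2}$, and $\mathrm{kl}$ for the Bernoulli relative entropy. The average $\langle X\rangle$ is the limit of $T^{-1}\sum_{t\le T}\mathbb EX(t)$. It is taken along horizons that realize the policy's loss and on which all averages used converge.

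Time is slotted and the system starts empty. Each slot brings a Poisson number of new clients with mean $a\nu$. Each client present generates a Poisson number of jobs with mean $\lambda$, and then leaves with probability $\nu$. Set
$$\sigma=1-\nu,\qquad \Lambda=a\lambda,\qquad N=\lambda/\nu .$$
In steady state $a$ is the mean number of clients and $\Lambda$ is the total job rate.

Clients have independent hidden types $r\in[0,1]^J$ with law $\mu$. Each job is sent immediately to one of $J$ servers or is declined. Declining is option $0$, with $r_0=0$. Each server completes one job per slot in first-come-first-served (FCFS) order. If $\Gamma_j(t)$ jobs are sent to server $j$ in slot $t$, then
$$Q_j(t)=[Q_j(t-1)+\Gamma_j(t)-1]^+ .$$
On completion at $j$, a job yields an independent Bernoulli($r_j$) reward, which the platform then observes. The platform knows $\mu,\Lambda,\lambda,\nu$. It sees client identities, arrivals, departures and queues.

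**Oracle linear program.** Let $p(r)$ range over probability vectors on $\{0,\dots,J\}$, and define
$$R^*=\max_p\Big\{\Lambda\,\mathbb E\sum_jp_j(r)r_j:\ \Lambda\,\mathbb Ep_j(r)\le1\text{ for }j\ge1\Big\}.$$
Fix an optimum $p^*$, with loads $x_j=\Lambda\mathbb Ep_j^*(r)$. For prices $\pi\in[0,1]^J$, with $\pi_0=0$, let
$$\psi(r,\pi)=\max_{0\le j\le J}(r_j-\pi_j),\qquad D(\pi)=\sum_j\pi_j+\Lambda\,\mathbb E\psi(r,\pi).$$
By duality $R^*=\min D$. Fix a minimizer $\alpha$. The *gap* of option $j$ is $\Delta_j=\psi(r,\alpha)-r_j+\alpha_j$. The *bottlenecks* are $B=\{j:\alpha_j>0\}$.

If a policy earns expected reward $R(T)$ by slot $T$, its *loss* is $\limsup_T[R^*-R(T)/T]$. Let $G$ be the infimum of the loss over all policies. Let $G^{\rm imm}$ be the same infimum when each reward is revealed at the end of the slot in which the job is assigned. The cost of learning slowdown is $G-G^{\rm imm}$.

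Only Theorem 1 uses the following assumption.

**Assumption 1.** *The law $\mu$ has a continuous, strictly positive density $f$ on $[0,1]^J$. The set $B$ is nonempty, and $x_j<1$ for every server $j\notin B$.*

Under this assumption, the Hessian $H$ of $D$ at $\alpha$ in the coordinates $B$ exists and is positive definite (§EC.1). Server $j$ is a client's best option when $r_j$ exceeds $\tau_j=\alpha_j+\max_{k\ne j}(r_k-\alpha_k)$. Define
$$\mathcal C=\frac\Lambda2\sum_{j=1}^J\int_{\{\tau_j<1\}}\tau_j(1-\tau_j)\,f(r_{-j},\tau_j)\,dr_{-j}>0 .$$

## 4. Proposed Algorithms

### 4.1. Test-Then-Price Algorithm

Fix a small $\eta>0$. Let $\epsilon=\sqrt\nu$, $W=\lceil4/\epsilon\rceil$ and $\beta_m=\log(N/m)$. Let $\mathcal M$ consist of the numbers $\lceil(1+\eta)^i\log^{3/2}N\rceil\le N/3$, for $i\ge0$. For a given client, $\hat r_j(m)$ is the mean of its first $m$ rewards at server $j$. For option $0$, set $\hat r_0=U_0=0$.

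**Algorithm 1.**

*Step 1: Test each new client.* Start with all options active. For $m\in\mathcal M$ in increasing order, and while at least two options are active:

1. Use the client's next jobs to bring each active server up to $m$ samples. The *leader* $k$ is the active option maximizing $\hat r_k(m)-\alpha_k$.
2. If the leader is a server, bring it up to $m'=\lceil m/\eta^2\rceil$ samples.
3. Drop every active $j\ne k$ with $U_j-\alpha_j<L_k-\alpha_k$, where
$$U_j=\max\{u:m\,\mathrm{kl}(\hat r_j(m),u)\le\beta_m\},\qquad L_k=\hat r_k(m')-\eta\sqrt{\beta_m/m}.$$

After sending each batch, pause for $W$ slots. During the test, decline all jobs not needed as samples. If a batch is unfinished after its pause, *abandon* the client and decline all its later jobs.

*Step 2: Route by queue lengths.* Let $\bar r$ be the posterior mean of $r$ given the test outcomes. Send each later job to the first option maximizing $\bar r_j-\pi_j(t)$, where $\pi_j(t)=\min\{\epsilon Q_j(t-1),1\}$.

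### 4.2. Gated Sampling Algorithm

This algorithm applies posterior sampling (Thompson 1933) to the oracle assignment. It uses a server only after hearing from it. Its parameter is a deadline $\bar q\le\infty$.

**Algorithm 2.**

*Step 1: Probe.* During a client's first $\lceil\nu^{-1/2}\rceil$ slots, send each of its jobs to a uniformly random server. The client *matures* in the next slot $s$, if it is still present.

*Step 2: Sample and gate.* In slot $t\ge s$, let $S(t)=\{j:Q_j(s-1)\le\min(t-s,\bar q)\}$. All probes at these servers have returned. Give the client the label $j\in\{0,\dots,J\}$ with probability
$$\mathbb E[\,p_j^*(r)\mid\text{its probe results at the servers in }S(t)\,].$$
Generate the label from one uniform variable that the client keeps for life. Send its jobs to the labeled server if that server is in $S(t)$, and decline them otherwise.

## 5. Performance Analysis

We first show that learning imposes a holding cost. For a set $S$ of servers, define
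$$w(S)=\Lambda\,\mathbb E\big[\psi(r,\alpha)-\psi(\mathbb E[r\mid r_S],\alpha)\big].$$
This is the value of the information that the servers in $S$ cannot supply. By Jensen's inequality it is nonnegative and nonincreasing in $S$.

**Proposition 1.** *The loss of every policy is at least*
$$\sum_j\alpha_j\langle\mathrm{idle}_j\rangle+\langle h(Q)\rangle,\qquad h(Q)=\nu\sum_{i\ge0}\sigma^i\,w(\{j:Q_j\le i\}),$$
*where $\mathrm{idle}_j(t)$ indicates that server $j$ is idle in slot $t$.*

### 5.1. Analysis of Algorithm 1

**Theorem 1.** *Fix $J,\mu,\Lambda$ satisfying Assumption 1. Let $\lambda\to0$ and $N\to\infty$ in any manner. Then*
$$G=(1+o(1))\Big[\underbrace{\tfrac\lambda2\operatorname{tr}H^{-1}}_{\text{slowdown}}+\underbrace{\mathcal C\,\tfrac{\log^2N}{N}}_{\text{exploration}}\Big],\qquad G^{\rm imm}=(1+o(1))\,\mathcal C\,\frac{\log^2N}{N}.$$
*The loss of Algorithm 1 is at most $(1+O(\eta)+o(1))G$.*

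The first term arises as follows. Turnover moves the demand for a bottleneck by about $\sqrt\lambda$ for about $1/\nu$ slots. Absorbing this takes a backlog of order $\sqrt\lambda/\nu$, which costs order $\sqrt\lambda$ by Proposition 1. Reassigning marginal clients costs only order $\lambda$. The platform therefore does best by matching capacity to the clients currently present, and $\frac\lambda2\operatorname{tr}H^{-1}$ is the cost of doing so.

### 5.2. Analysis of Algorithm 2

Define the worst-case share of payoff lost with long-lived clients as
$$\mathcal L(\lambda)=\sup_{J,\mu,\Lambda:\,R^*>0}\ \limsup_{N\to\infty}\ G/R^* .$$
Let $\xi$ be the centered stationary Gaussian process with covariance $e^{-|s-t|}$, and set
$$\kappa=\mathbb E\sup_{s\ge0}\int_0^se^{-u}\xi(u)\,du .$$
Restricting to $s\in\{0,\infty\}$ gives $\kappa\ge1/(2\sqrt\pi)$. Replacing $\xi$ by $\xi^+$ gives $\kappa\le1/\sqrt{2\pi}$.

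**Theorem 2.**

*(i) For every $\lambda>0$, $\ \frac12-\sqrt{2/\lambda}\le\mathcal L(\lambda)\le\frac12$.*

*(ii) As $\lambda\to0$, $\ \mathcal L(\lambda)=(\kappa+o(1))\sqrt\lambda$.*

*Algorithm 2 attains the upper bounds, with $\bar q=\infty$ in (i) and $\bar q=\lceil\lambda^{1/5}/\nu\rceil$ in (ii). With immediate feedback, the corresponding worst-case share is zero.*

Both lower bounds use one server that is valuable to a small fraction of clients. For large $\lambda$, such a server can screen newcomers essentially only while it is idle. Balancing screening against service gives one half. For small $\lambda$, the delay acts like abandonment from the queue at rate $\nu$, which gives $\kappa$.

## 6. Discussion

### 6.1. When Slowdown Dominates

Take one server, uniform $r$ and $\Lambda>1$. Then $\alpha=1-1/\Lambda$ and $H=\Lambda$, so
$$G\sim\frac1{2a}+\frac{\Lambda-1}{2\Lambda}\cdot\frac{\log^2N}{N}.$$
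In general, slowdown accounts for almost all of the regret when $N/\log^2N\gg a$, and almost none when $N/\log^2N\ll a$. Longer client relationships reduce only the exploration term.

### 6.2. Model Ingredients

Our model differs from the turnover experiment of SCZ in three ways. Client arrivals are Poisson, with a general type law. All clients share one job rate and one departure rate, so that only rewards reveal types. The platform knows $\mu$ and may decline jobs, as in Johari et al. (2021). The lower bounds remain valid without these last two privileges, but our algorithms use both. Finitely many types are covered by Theorem 2 and not by Theorem 1.

## 7. Concluding Remarks

With client turnover, learning slowdown is an unavoidable part of regret. We found its exact leading order for smooth populations, and its worst case in both thin and thick markets. It remains open to find $\mathcal L(\lambda)$ at intermediate $\lambda$, and to attain the constants of Theorem 1 without knowing $\mu$.

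## References

Alaei S (2014) Bayesian combinatorial auctions: Expanding single buyer mechanisms to many buyers. *SIAM J. Comput.* 43(2):930–972.

Even-Dar E, Mannor S, Mansour Y (2006) Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *J. Mach. Learn. Res.* 7:1079–1105.

Fu X, Modiano E (2021) Learning-NUM: Network utility maximization with unknown utility functions and queueing delay. *Proc. ACM MobiHoc*.

Garivier A, Ménard P, Stoltz G (2019) Explore first, exploit next: The true shape of regret in bandit problems. *Math. Oper. Res.* 44(2):377–399.

Hsu WK, Xu J, Lin X, Bell MR (2022) Integrated online learning and adaptive control in queueing systems with uncertain payoffs. *Oper. Res.* 70(2):1166–1181.

Iglehart DL (1965) Limiting diffusion approximations for the many server queue and the repairman problem. *J. Appl. Probab.* 2(2):429–441.

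Johari R, Kamble V, Kanoria Y (2021) Matching while learning. *Oper. Res.* 69(2):655–681.

Joulani P, György A, Szepesvári C (2013) Online learning under delayed feedback. *Proc. ICML*.

Kessel K, Saberi A, Shameli A, Wajc D (2021) The stationary prophet inequality problem. arXiv:2107.10516.

Lai TL (1987) Adaptive treatment allocation and the multi-armed bandit problem. *Ann. Statist.* 15(3):1091–1114.

Levi R, Radovanović A (2010) Provably near-optimal LP-based policies for revenue management in systems with reusable resources. *Oper. Res.* 58(2):503–507.

Lykouris T, Weng W (2024) Learning to defer in congested systems: The AI-human interplay. arXiv:2402.12237.

Neely MJ (2010) *Stochastic Network Optimization with Application to Communication and Queueing Systems* (Morgan & Claypool).

Shapiro A, Dentcheva D, Ruszczyński A (2009) *Lectures on Stochastic Programming* (SIAM).

Sun X, Chai S, Zhao J. Congestion-aware matching and learning for service platforms. Manuscript.

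Thompson WR (1933) On the likelihood that one unknown probability exceeds another in view of the evidence of two samples. *Biometrika* 25:285–294.

van der Vaart AW, Wellner JA (1996) *Weak Convergence and Empirical Processes* (Springer).

van Kempen S, Sanders J, Sloothaak F, Wolf MG (2024) Learning payoffs while routing in skill-based queues. arXiv:2412.10168.

# E-Companion

The empty start does not affect long-run averages, so we compute with the stationary client population. In lower bounds, a job that cannot finish by the horizon $T$ is counted as declined. Under FCFS this changes neither the payoff nor the feedback. In sums over jobs, $k$ denotes the option chosen.

## EC.1. Proofs Related to Algorithm 1

Constants $c,C$ may depend on the instance and on fixed auxiliary parameters. The constant in $O(\eta)$, $O(\gamma)$, $O(1/K)$ or $O(K^{-2})$ does not depend on the displayed parameter.

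**Proof of Proposition 1.** Summing $r_k=\psi(r,\alpha)-\Delta_k+\alpha_k$ over jobs gives
$$\text{loss}=\sum_j\alpha_j\langle\mathrm{idle}_j\rangle+\Big\langle\sum_{\rm jobs}\Delta_k\Big\rangle .\tag{EC.1}$$
Take a client that arrives in slot $s$. In slot $s+i$, all its feedback comes from $S=\{j:Q_j(s-1)\le i\}$. The likelihood of the platform's history therefore depends on its type only through $r_S$. Given that history and $r_S$, the mean of $r_k-\alpha_k$ is at most $\psi(\mathbb E[r\mid r_S],\alpha)$.

The set $S$ and the client's job counts are independent of $r$. So its jobs in this slot have expected total gap at least $\lambda\sigma^i\mathbb Ew(S)/\Lambda$. Sum over $i$ and multiply by $a\nu$. ∎

**Consequences of Assumption 1.** At prices $\pi$, the load of server $j$ is $\Lambda\int\!\int_{\tau_j\wedge1}^1f\,dr_j\,dr_{-j}$, with $\tau_j$ evaluated at $\pi$. It equals $1-\partial_jD$. By dominated convergence it is continuously differentiable on $[0,1)^J$, which contains $\alpha$.

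Differentiating gives $v^\top Hv=\sum_{0\le k<j}b_{jk}(v_j-v_k)^2$ for $v$ supported on $B$. Here $b_{jk}\ge0$ is $\Lambda$ times the integral of $f$ over the boundary where $j$ and $k$ tie for best. For $j\in B$ we have $b_{jk}>0$ for every server $k\notin B$, and $b_{j0}>0$ if there is no such server. Thus $H$ is positive definite.

For servers outside $B$ we have $\partial_jD(\alpha)>0$. Taylor's theorem and convexity then give
$$D(\pi)-R^*\ge c|\pi-\alpha|^2\quad\text{on }[0,1]^J.\tag{EC.2}$$

Each gap has a bounded density on $(0,\infty)$. For $j\in B$, the event $0<\tau_j<1$ has positive probability. Strict Jensen therefore gives $w_j:=w(\{1,\dots,J\}\setminus\{j\})>0$.

**Lemma EC.1.** *Let $\lambda\to0$. Take a Poisson number of clients with mean $O(1/\lambda)$. Give them i.i.d. weights $\ell_c\ge0$ with bounded fourth moments and $\lambda\mathbb E\sum_c\ell_c^2\to\chi\Lambda$. Independently, give them i.i.d. types $\tilde r_c$ whose law tends weakly to $\mu$. Let $\Phi(v)$ be $\lambda\sum_c\ell_c[\psi(\tilde r_c,\alpha)-\psi(\tilde r_c,\alpha+v)]$ minus its mean, and put $Y(v)=\Phi(v)-D(\alpha+v)+R^*$.*

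*(a) For small $\gamma>0$,*
$$\mathbb E\max_{\alpha+v\in[0,1]^J}\{Y(v)+\gamma|v|^2\}\le\lambda\big[\tfrac\chi2\operatorname{tr}H^{-1}+O(\gamma)+o(1)\big].$$

*(b) For each $K$ there is a random $u$, supported on $B$, with $|u|\le K\sqrt\lambda$ and*
$$\mathbb EY(u)\ge\lambda\big[\tfrac\chi2\operatorname{tr}H^{-1}-O(K^{-2})-o(1)\big].$$

*Proof.* Let $\Xi_j(\pi)$ be the centered version of $\lambda\sum_c\ell_c\mathbf 1\{j\text{ is the first best option for }\tilde r_c\text{ at }\pi\}$. Then $\Phi(v)=\int_0^1v\cdot\Xi(\alpha+sv)\,ds$. By Poisson thinning, and because $x_j=1$ on $B$, the vector $\Xi_B=\Xi_B(\alpha)$ has covariance $\lambda(\chi I+o(1))$.

We use Theorems 2.6.7 and 2.14.1 of van der Vaart and Wellner (1996). For $n$ i.i.d. observations and a VC-subgraph class with envelope $F$, the supremum of the centered sums has $L^p$ norm at most $C\sqrt n\|F\|_p$, for $p=2,4$. Our cells are intersections of $J$ half-spaces, so this applies after conditioning on the Poisson count. Put
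$$\Xi^*=\sup_\pi|\Xi(\pi)|,\qquad \Xi^*_\rho=\sup_{|\pi-\alpha|\le\rho}|\Xi(\pi)-\Xi(\alpha)|.$$
Then $\mathbb E(\Xi^*)^4=O(\lambda^2)$. Only types within $2\rho$ of a tie contribute to $\Xi^*_\rho$, so $\mathbb E(\Xi^*_\rho)^2\le C\lambda(\rho+o(1))$.

(a) For $\rho$ small and $|v|\le\rho$,
$$D(\alpha+v)-R^*\ge\tfrac12v_B^\top Hv_B-\gamma|v|^2+(c/\rho)|v_{B^c}|^2,$$
and $\Phi(v)\le v\cdot\Xi(\alpha)+\gamma|v|^2+(\Xi^*_\rho)^2/\gamma$. Maximizing over $v$ gives
$$Y(v)+\gamma|v|^2\le\tfrac12\Xi_B^\top(H-6\gamma I)^{-1}\Xi_B+C\rho(\Xi^*)^2+(\Xi^*_\rho)^2/\gamma .$$
For $|v|>\rho$, (EC.2) bounds the left side by $|v|\Xi^*-c|v|^2\le C(\Xi^*)^4/\rho^2$. Take expectations, let $\lambda\to0$, and then let $\rho\to0$.

(b) Let $u=H^{-1}\Xi_B$ if its norm is at most $K\sqrt\lambda$, and $u=0$ otherwise. Then $Y(u)\ge\frac12u^\top Hu-K\sqrt\lambda\,\Xi_\rho^*-o(\lambda)$. By the fourth-moment bound, truncation costs $O(\lambda/K^2)$. Again let $\rho\to0$. ∎

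**Lemma EC.2.** *Under any policy, even with immediate feedback, the jobs of any given client satisfy*
$$\Lambda\,\mathbb E\sum_{\rm jobs}(\Delta_k-N^{-1/2}\log^2N)^+\ge(\mathcal C-o(1))\log^2N .$$

*Proof.* Let $\mathcal R(r)$ be the conditional mean of the sum given the type. We may assume $\mathbb E\mathcal R\le\log^3N$. Let $n_j$ of the client's $M$ jobs go to server $j$. The ratio $M/N$ tends in law to a unit exponential.

Fix $j$ and $\eta$. Consider types with $\tau_j\in[\eta,1-\eta]$ and $\Delta:=\Delta_j\in[N^{-1/2+\eta},N^{-\eta}]$. Obtain $r'$ from $r$ by replacing $r_j$ with $\tau_j+\eta\Delta$. This map has Jacobian $\eta$ in absolute value, so $\int\mathcal R(r')\,d\mu(r)\le C\log^3N$. Hence the types with $\mathcal R(r')>\log^5N/\Delta$ contribute $O(\log^{-2}N)$ to $\int d\mu/\Delta$. Discard them.

Let $\mathcal E=\{M\ge\eta N,\ n_j\le\eta N/2\}$. Under $r'$ every option other than $j$ has gap at least $\eta\Delta$. Thus, for large $N$,
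$$\mathbb P_{r'}(\mathcal E)\le4\log^5N/(\eta^2N\Delta^2).$$
If $\mathbb E_rn_j\le\eta^2N$, then $\mathbb P_r(\mathcal E)\ge1-4\eta$. The chain rule and data processing for relative entropy give
$$\mathbb E_rn_j\cdot\mathrm{kl}(r_j,r_j')\ge\mathbb P_r(\mathcal E)\log\frac1{\mathbb P_{r'}(\mathcal E)}-\log2 .$$
Since $\mathrm{kl}(r_j,r_j')\sim(1+\eta)^2\Delta^2/[2\tau_j(1-\tau_j)]$, we obtain
$$\Delta\,\mathbb E_rn_j\ge(1-O(\eta))\,2\tau_j(1-\tau_j)\log(N\Delta^2)/\Delta .$$
This also holds if $\mathbb E_rn_j>\eta^2N$, because $\log(N\Delta^2)/\Delta^2=o(N)$. On our range $N^{-1/2}\log^2N=o(\Delta)$, and $\int\log(N\Delta^2)\,d\Delta/\Delta=(\frac14-\eta)\log^2N$. Integrate against $\mu$, sum over $j$, and let $\eta\to0$. ∎

**Proof of Theorem 1: lower bounds.** Clients arrive at rate $\Lambda/N$. So (EC.1) and Lemma EC.2 give the bound on $G^{\rm imm}$.

Now take a policy with delayed feedback and loss $G'$. Fix $\delta>0$ and $K$, and put $n=\lceil\delta/\nu\rceil$. Since $h(Q)\ge w_j(1-\sigma^{Q_j})$, Proposition 1 gives
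$$\langle\mathrm{idle}_j\rangle+\langle Q_j\wedge n\rangle/n\le CG'\qquad(j\in B).\tag{EC.3}$$

Consider a window of $n$ slots. Let $\ell_c$ be client $c$'s job count in the window divided by $\lambda n$. Since $\lambda n\to\infty$, Lemma EC.1 applies with
$$\chi=\lim n^{-2}\sum_{s,t\le n}\sigma^{|s-t|}\ge e^{-\delta}.$$
Take $u$ from part (b). Let $\Gamma_j$ count the window's jobs sent to $j$. Each job satisfies
$$r_k\le\psi(r,\alpha+u)-(\Delta_k-2K\sqrt\lambda)^++\alpha_k+u_k .$$
So the expected reward per slot from the window's jobs is at most
$$R^*-\mathbb EY(u)-\frac1n\mathbb E\sum_{\rm jobs}(\Delta_k-2K\sqrt\lambda)^++\frac1n\mathbb E\sum_{j\in B}(\alpha_j+u_j)(\Gamma_j-n).$$

Average over all windows. The terms $\alpha_j(\Gamma_j-n)$ have nonpositive average. If the window contains $A$ jobs in all, then
$$|\Gamma_j-n|\le(\text{idle slots at }j)+Q_j^{\rm start}\wedge n+(2\Lambda+1)(Q_j^{\rm end}\wedge n)+(A-2\Lambda n)^+ .$$
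The last term has mean $O(\lambda n)$, since $\operatorname{Var}A=O(\lambda n^2)$. By (EC.3), the terms in $u_j$ contribute $O(\sqrt\lambda)(G'+\lambda)$. Therefore
$$(1+o(1))G'\ge\lambda\big[\tfrac12e^{-\delta}\operatorname{tr}H^{-1}-O(K^{-2})-o(1)\big]+\Big\langle\sum_{\rm jobs}(\Delta_k-2K\sqrt\lambda)^+\Big\rangle .$$
If $\lambda\le\log^3N/N$, Lemma EC.2 bounds the last term below by $(\mathcal C-o(1))\log^2N/N$. Otherwise $\log^2N/N=o(\lambda)$, and that term is not needed. Let $K\to\infty$ and then $\delta\to0$. ∎

**Lemma EC.3.** *Run the test of Algorithm 1 to completion, and let $n_j$ be its number of samples at server $j$.*

*(i) $\mathbb E\sum_jn_j=O(\sqrt{N\log\log N})$, and the expected number of rounds is $O(1)$.*

*(ii) $\Lambda\mathbb E\sum_j\Delta_jn_j\le(\mathcal C+O(\eta)+o(1))\log^2N$.*

*(iii) For each $\gamma>0$, all large $N$ and all $\pi$,*
$$\Lambda\mathbb E[\psi(r,\pi)-\psi(\bar r,\pi)]\le\gamma|\pi-\alpha|^2+O(\log N/N).$$

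*Proof.* Draw all reward sequences in advance. Over all $j$ and $m\in\mathcal M$, let $\omega$ be the maximum of $\sqrt m|\hat r_j(m)-r_j|$ and $\sqrt m|\hat r_j(m')-r_j|$. Let $\zeta$ be the maximum of $0$, $r_j-U_j$ and $L_j-r_j$. Use Chernoff bounds together with $\mathrm{kl}(y,r)\ge\mathrm{kl}(y,r-x)+2x^2$, valid for $y\le r-x$. They give
$$\mathbb P(\omega>x\mid r)\le Ce^{-2x^2}\log N,\qquad\mathbb P(\zeta>x\mid r)\le C\sum_{m\in\mathcal M}\frac mNe^{-2mx^2}.$$

When an option is dropped, the leader's gap exceeds that option's gap by at most $2\zeta$. So some active option always has gap at most $Z=2J\zeta$. Integrating the second tail against the bounded gap densities yields
$$\mathbb P(0<\Delta_j\le Z/\eta)=O(N^{-1/2}),\qquad\mathbb E[\Delta_j;\Delta_j\le Z/\eta]=O(\log N/N).\tag{EC.4}$$

The leader of round $m$ has $\Delta_k\le Z+2\omega/\sqrt m$. Also $\mathrm{kl}(y,u)\ge(u-y)^2/(2v)$ whenever $z(1-z)\le v$ on $[y,u]$. Hence every survivor of round $m$ satisfies
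$$\Delta_j\le Z+4\omega/\sqrt m+(\sqrt{2v_j}+\eta)\sqrt{\beta_m/m},\tag{EC.5}$$
where $v_j=\min\{\frac14,\ r_j(1-r_j)+(1+\omega)\log^{-1/4}N\}$.

(i) The test continues past round $m$ only if an option with positive gap survives. By (EC.4) and (EC.5), this has probability at most $C\sqrt{(\log\log N+\beta_m)/m}$. Sum over the geometric grid, with weights $Cm$ for samples and $1$ for rounds.

(ii) Since $n_j\le CN$, the event $\Delta_j\le\max(Z/\eta,N^{-1/2})$ contributes $O(\log N)$. Off this event, $j$ leads only in rounds with $m\le C\omega^2/\Delta_j^2$. In rounds with $m\ge\Delta_j^{-2}$ we have $\beta_m\le\log(N\Delta_j^2)$. Consecutive grid points have ratio at most $1+2\eta$. So (EC.5) gives
$$n_j\le C\log^{3/2}N+\frac{(2v_j+O(\eta))\log(N\Delta_j^2)+C(1+\omega^2)}{\Delta_j^2}.$$
Uniformly in $r$, we have $\mathbb E[\omega^2\mid r]=O(\log\log N)$ and $\mathbb E[v_j\mid r]\le r_j(1-r_j)+o(1)$. Multiply by $\Delta_j$ and integrate, using the continuity of $f$ and $\int_{N^{-1/2}}^1\log(Nx^2)\,dx/x=\frac14\log^2N$.

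(iii) Put $\delta=|\pi-\alpha|$ and fix $K$. Let $m$ be the largest grid point not exceeding $\min(K/\delta^2,N/\log N)$, or the first grid point if there is none. Then $1/m\le2(\delta^2/K+\log N/N)$. Let $\mathcal A$ be the active set at the start of round $m$, or the sole survivor if the test has ended.

Choose the member of $\mathcal A$ maximizing $\hat r_j(m)-\pi_j$. This choice uses only test outcomes, so its expected value at prices $\pi$ is at most $\mathbb E\psi(\bar r,\pi)$. Pairwise differences of the values $r_j-\pi_j$ have bounded densities. The expected shortfall against the best member of $\mathcal A$ is thus at most $C\int_0^\infty ye^{-my^2/2}dy=O(1/m)$.

It remains to treat the event that the best option $i$ at prices $\pi$ lies outside $\mathcal A$. Let $b\in\mathcal A$ have the least gap, so that $\Delta_b\le Z$. The extra shortfall is at most $2\delta+\Delta_b$.

- The case $\Delta_b>0$ contributes $O(\delta N^{-1/2}+\log N/N)$, by (EC.4).
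- If $\Delta_b=0$, then $0<\Delta_i\le2\delta$, an event of probability $O(\delta)$ determined by $r$. Dropping $i$ in a round $m_1<m$ requires a sampling error of at least $\frac\eta2\sqrt{\beta_{m_1}/m_1}-\delta\ge\frac\eta4\sqrt{\beta_{m_1}/m_1}$. Given $r$, this has probability at most $C\sum_{m_1\le N/\log N}(m_1/N)^{\eta^2/8}=o(1)$, where the sum runs over the grid.

The total is $(O(1/K)+o(1))\delta^2+O(\log N/N)$. Take $K$ large. ∎

**Proof of Theorem 1: upper bounds.** Put $\Theta=\lambda+\log^2N/N$. Note that $\epsilon=\sqrt{\lambda/N}=o(\Theta)$.

*Testing load.* Ignoring abandonment, each client's test depends only on its own jobs and rewards. Define $\bar r$ for every client as the output of its completed test. These vectors are i.i.d. and independent of arrivals, stays and job counts. Their law tends to $\mu$, because every server is sampled at least $\log^{3/2}N$ times.

Let $g(t)$ be $\lambda$ times the number of clients under test, again ignoring abandonment. This number is Poisson. By Wald's identity and Lemma EC.3(i),
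$$\mathbb Eg\le\tfrac\Lambda N\Big(\mathbb E\sum_jn_j+O(\lambda W)\Big)=O\big(\sqrt{\log\log N/N}\big).$$
Hence $\mathbb Eg^2=(\mathbb Eg)^2+\lambda\mathbb Eg=o(\Theta)$.

*Abandonment.* Suppose a batch whose last job is sent in slot $t$ is late. Then $Q_j(t)>W$ for some $j$. Let $s\le t$ be the last slot with $Q_j(s-1)<1/\epsilon$. Only test jobs join $j$ during $(s,t]$. So one of the following holds:

1. The client's own jobs in $[s,t]$ exceed $1/\epsilon+(t-s)/4$.
2. Other clients' jobs in slot $s$ exceed $1/\epsilon+(t-s)/4$.
3. Other clients' test jobs in $(s,t]$ exceed $1/\epsilon+(t-s)/2$.

Apply Chernoff bounds, summed over $s$ and over the client's stay. Cases 1 and 2 have probability $O(\nu^{-1}e^{-1/\epsilon})=o(\Theta)$. So does case 3 on the event that $g$ averages at most $1/8$ over $(s,t]$. Indeed, the test jobs $P$ of a slot satisfy $\mathbb E[e^{P-2g}\mid\text{past},g]\le1$.

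Finally, the maximal ergodic inequality bounds the $L^2$ norm of the largest backward average of a stationary $g$ by $2\|g\|_2$. The scheduled batch times are independent of the other clients, and there are $O(1)$ batches on average. A client is therefore abandoned with probability $o(\Theta)$. Its expected number of remaining jobs is then $O(N)$.

*Drift.* Let $\Psi(q)=\int_0^{q^+}\min(\epsilon y,1)\,dy$. Then
$$\Psi(Q_j(t))-\Psi(Q_j(t-1))\le\pi_j(t)(\Gamma_j(t)-1)+\tfrac\epsilon2(\Gamma_j(t)-1)^2 .$$
Since $\Psi(q)\ge q-1/\epsilon$, summing this also pays for the jobs unfinished at the horizon. Decisions use no rewards other than test outcomes, so we may replace $r_k$ by $\bar r_k$ in expectations. The payoff rate is thus at least
$$\Big\langle\sum_j\pi_j+\sum_{\rm jobs}(\bar r_k-\pi_k)\Big\rangle-O(\epsilon).$$

A job in Step 2 has $\bar r_k-\pi_k=\psi(\bar r,\pi)$. A job of an abandoned client falls short of this by at most $1$. A job generated during a test falls short by at most $\mathbb E[\Delta_k\mid\text{test outcomes}]+2|\pi-\alpha|$.

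Write $\bar D_t(\pi)=\sum_j\pi_j+\lambda\sum_c\psi(\bar r_c,\pi)$, summing over the clients present. Declined jobs during tests cost $O(\lambda W/N)=o(\Theta)$ per slot. So the payoff rate is at least
$$\mathbb E\min_\pi\big\{\bar D_t(\pi)-2|\pi-\alpha|\,g(t)\big\}-\frac\Lambda N\mathbb E\sum_j\Delta_jn_j-o(\Theta).\tag{EC.6}$$

Use $2|v|g\le\gamma|v|^2+g^2/\gamma$. Take $Y$ from Lemma EC.1, with unit weights and types $\bar r_c$. By Lemma EC.3(iii),
$$\bar D_t(\alpha+v)\ge R^*-Y(v)-\gamma|v|^2-O(\log N/N)+\big[\bar D_t(\alpha)-\mathbb E\bar D_t(\alpha)\big].$$
The bracket has mean zero. Apply Lemma EC.1(a) and Lemma EC.3(ii) to (EC.6), and let $\gamma\to0$. The loss of Algorithm 1 is at most
$$\tfrac\lambda2\operatorname{tr}H^{-1}+(\mathcal C+O(\eta))\log^2N/N+o(\Theta).$$

*Immediate feedback.* Omit the pauses. Route Step 2 jobs by the static randomized rule in $\bar r$ that solves the oracle program for those jobs, using the capacity left after testing. Each server's input is stationary and ergodic with mean at most one, so $\mathbb EQ_j(T)=o(T)$. By duality and the same shortfall bounds, the payoff rate is at least
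$$\min_\pi\{\mathbb E\bar D_t(\pi)-2|\pi-\alpha|\,\mathbb Eg\}-\tfrac\Lambda N\Big(\mathbb E\sum_j\Delta_jn_j+O(1)\Big).$$
By (EC.2) and Lemma EC.3(iii), the minimum is at least $R^*-O(\log N/N)$. Lemma EC.3(ii) and $\eta\to0$ complete the proof. ∎

## EC.2. Proofs Related to Algorithm 2

Here $\nu\to0$ first, with the instance and $\lambda$ fixed.

**Basic properties.** Call arrivals, stays, job counts and probe destinations the *traffic*. Order clients by arrival. Let $\mathcal G_c$ be generated by the traffic and by the types, probe results and uniform variables of the clients before $c$.

All sets $S(t)$ of client $c$ are $\mathcal G_c$-measurable. By the tower property, each of its labels equals $j$ with probability $x_j/\Lambda$ given $\mathcal G_c$. For $j\in S(t)$, the probe mean $\hat r_j$ is part of the data defining the label. Hence
$$\mathbb E[r_j\mathbf 1\{\text{label}=j\}\mid\mathcal G_c]\ge\mathbb E[r_jp_j^*(r)]-2\,\mathbb E[\,|\hat r_j-r_j|\mid\mathcal G_c].$$
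The last term tends to zero in mean.

Let $\theta_j$ be the long-run fraction of jobs generated by mature clients while $j\in S(t)$. Server $j$ then has input rate $x_j\theta_j+o(1)$.

Its input is dominated by the probes together with all jobs labeled $j$. The cumulative count of this stream up to $T$ has rate at most $1+o(1)$. Its variance is $O(T)$ for fixed $\nu$: given the traffic, centered client contributions are martingale differences, and the conditional mean is a Poisson sum. The count is monotone, so it obeys a uniform law of large numbers. Thus $\limsup_T\mathbb EQ_j(T)/T=o(1)$, and
$$\text{payoff rate}\ge\sum_j\theta_j\,\Lambda\mathbb E[r_jp_j^*(r)]-o(1).\tag{EC.7}$$

An arriving client sees the time-average queue. While it probes, that queue grows by $o(1/\nu)$ in mean. Its remaining stay is geometric, so
$$\theta_j\ge\big\langle\sigma^{Q_j}\mathbf 1\{Q_j\le\bar q/2\}\big\rangle-o(1).\tag{EC.8}$$
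With immediate feedback, take $S(t)$ to be all servers. Then $\theta_j\to1$, and (EC.7) proves the last claim of Theorem 2.

**The rare-match instance.** Take one server, $r\sim\text{Bernoulli}(p)$ and $\Lambda=1/p$, so that $R^*=1$. Call clients with $r=1$, and their jobs, *valuable*. A client that arrived in slot $s$ is *blind* while $t<s+Q(s-1)$. An admitted job of a blind client is valuable with conditional probability $p$. Such jobs therefore earn at most $p$ per slot. Valuable jobs of nonblind clients are generated at rate $\langle\sigma^Q\rangle$.

**Proof of Theorem 2(i).** With $\bar q=\infty$, (EC.8) gives
$$\theta_j\ge\langle\mathrm{idle}_j\rangle-o(1)\ge1-x_j\theta_j-o(1).$$
So $\theta_j\ge\frac12-o(1)$, and (EC.7) gives the upper bound.

For the lower bound, take any policy on the rare-match instance. In a slot with no clients, either the server is idle or $\sigma^Q$ rises by at least $\nu\sigma^{Q(t-1)}$. Over a maximal run of slots with clients, $\sigma^Q$ falls by at most one. Such runs start at rate at most $a\nu$ and occupy at most a fraction $a$ of the time. Hence
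$$\langle\sigma^Q\rangle\le\langle\mathrm{idle}\rangle+2a .$$
The payoff rate is at most both $1-\langle\mathrm{idle}\rangle$ and $\langle\sigma^Q\rangle+p$. It is therefore at most $\frac12+a+\frac p2$, where $a=1/(p\lambda)$. Take $p=\sqrt{2/\lambda}$ when $\lambda>2$. For smaller $\lambda$ the claim is trivial. ∎

For part (ii), put $d=\lambda^{1/5}$, $\bar q=\lceil d/\nu\rceil$ and $F(y)=1-e^{-\nu(y\wedge\bar q)}$. All estimates below hold after $\nu\to0$, with absolute constants, and $o(1)$ refers to $\lambda\to0$.

Fix a server, and let $A(t)$ count the slots $s\le t$ with $s+Q(s-1)>t$. Since $s+Q(s-1)$ is nondecreasing, these are the $A(t)$ most recent slots. Consider a stationary family of *tagged* clients with total job rate one. They enter in Poisson numbers with mean $\nu/\lambda$ and have geometric stays. Let $M_k(t)$ be $\lambda$ times the number of those present with age at least $k$.

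**Lemma EC.4.** *Suppose at most $M_{A(t)}(t)+z(t)+\zeta(t)$ jobs of some class join the server in slot $t$. Here $z\ge0$, $\|z\|_2=O(\sqrt{\lambda d})$, and $\zeta$ is a martingale difference sequence with variance $O(1)$. Let $\iota(t)$ indicate that no job of the class is served in slot $t$.*

*(a) $\langle\iota\rangle\ge(\kappa-o(1))\sqrt\lambda$.*

*(b) If the class contains all the server's jobs, then $\langle F(Q)\rangle\le(\kappa+o(1))\sqrt\lambda$ and $\langle F(Q)^2\rangle=O(\lambda)$.*

*Proof. Step 1: delay acts as abandonment.* Let $X=M_0-1$, so that $\|X\|_2=\sqrt\lambda$. Let $V(t)$ count the class's jobs in the queue.

The process $k\mapsto M_0-M_k$ has independent increments, mean $1-\sigma^k$ and variance $\lambda(1-\sigma^k)$. Doob's inequality over $k\le\bar q$ gives $M_A\le1+X-F(A)$, up to an error of $L^2$ norm $O(\sqrt{\lambda d})$.

Every job counted in $V(t-1)$ joined during the preceding $A(t)$ slots. Hence
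$$F(V(t-1))\le F(A(t))+\nu\sum_{i=1}^{\bar q}(|X|+z)(t-i)+\nu\max_{k\le\bar q}\Big|\sum_{i=1}^k\zeta(t-i)\Big| .$$
The last two terms have $L^2$ norm $O(d\sqrt\lambda)$. Thus, for some $z'\ge0$ with $\|z'\|_2=O(\sqrt{\lambda d})$,
$$V(t)\le V(t-1)-F(V(t-1))+X(t)+\zeta(t)+z'(t)+\iota(t).\tag{EC.9}$$

*Step 2: a reference queue.* Let $Y(0)=0$ and $Y(t)=[\sigma Y(t-1)+X(t)+\zeta(t)]^+$. Let $\iota'(t)$ be the amount added by taking the positive part. Then $\langle\iota'\rangle=\nu\langle Y\rangle$ and
$$\nu Y(t)=\max_{0\le k\le t}\nu\sum_{i<k}\sigma^i(X+\zeta)(t-i).$$
By Doob's inequality, $\zeta$ contributes $O(\sqrt\nu)$ in $L^2$. So $\|\nu Y\|_2=O(\sqrt\lambda)$.

On the time scale $1/\nu$, the tagged population converges to a stationary $M/M/\infty$ queue with mean $1/\lambda$. Centered and multiplied by $\sqrt\lambda$, that process converges weakly to $\xi$ on bounded intervals (Iglehart 1965). The terms with $i>s/\nu$ contribute at most $e^{-s}\sqrt\lambda$ in $L^2$. Continuous mapping, reversibility of $\xi$ and uniform integrability give
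$$\nu\langle Y\rangle=(\kappa+o(1))\sqrt\lambda .$$

*Step 3: comparison.* Let $Z=V-Y$ and $b(t)=z'(t)+\nu Y(t-1)-F(Y(t-1))\ge0$. Then $\langle b\rangle=O(\sqrt{\lambda d}+\lambda/d)=o(\sqrt\lambda)$. Since $F$ is nondecreasing and 1-Lipschitz, (EC.9) gives
$$Z(t)\le\big\{Z^+-[F(V)-F(Y)]^+\big\}(t-1)+b(t)+\iota(t)-\iota'(t),$$
and the expression in braces is nonnegative.

If $\iota'(t)>0$, then $Y(t)=0$ and $Z(t)\ge0$. Otherwise the right side is nonnegative. In both cases we may replace $Z(t)$ by $Z^+(t)$. Averaging gives $\langle\iota\rangle\ge\langle\iota'\rangle-\langle b\rangle$, which proves (a).

In (b), $\iota(t)=1$ forces $Z^+(t)=0$. So
$$Z^+(t)\le\big\{Z^+-[F(Q)-F(Y)]^+\big\}(t-1)+b(t).$$
Averaging gives $\langle F(Q)\rangle\le\nu\langle Y\rangle+\langle b\rangle$. Since $Q\ge Z^+$, we also have
$$Z^+(t)\le\{Z^+-F(Z^+)+\nu Y\}(t-1)+z'(t).$$
Apply the function $y\mapsto\int_0^yF$, whose derivative is $\nu$-Lipschitz, and average. This gives
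$$\langle F(Z^+)^2\rangle\le\langle F(Z^+)(\nu Y+z')\rangle+O(\nu).$$
By Cauchy–Schwarz, $\langle F(Z^+)^2\rangle=O(\lambda)$. Finally, $F(Q)\le F(Z^+)+\nu Y$. ∎

**Proof of Theorem 2(ii).** For the lower bound, use the rare-match instance with $p=\lambda$. Tag the valuable clients, and let the class consist of the jobs they generate while nonblind. Lemma EC.4 applies with $z=0$ and with $\zeta$ the centered job count. The payoff rate is at most
$$1-\langle\iota\rangle+p\le1-(\kappa-o(1))\sqrt\lambda .$$

For the upper bound, run Algorithm 2 on any instance and fix a server $j$. Count ages from maturity. A client's label is constant from age $\bar q$ onward. Call this its *final* label, and define it even if the client leaves sooner. Final labels are i.i.d. and independent of the traffic, because their law given $\mathcal G_c$ is fixed.

Tag the mature clients whose final label is $j$. Add independent fictitious clients to make the tagged family stationary with job rate one.

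A mature client can use $j$ only at ages at least $A(t)$. So the conditional mean input is at most $M_{A(t)}(t)$, plus the probe rate, plus
$$\lambda\sum_{c:\ A(t)\le\text{age}<\bar q}\big(\mathbf 1\{\text{current label}=j\}-\mathbf 1\{\text{final label}=j\}\big).$$
The probe rate vanishes in $L^2$. Taken from oldest to youngest, the summands are martingale differences with conditional second moment at most $2x_j/\Lambda$. On average $O(ad)$ clients have age below $\bar q$. By Doob's inequality, $\lambda$ times the largest partial sum has $L^2$ norm
$$O\big(\lambda\sqrt{ad/\Lambda}\big)=O(\sqrt{\lambda d}).$$

Lemma EC.4(b) therefore applies. With (EC.8) and Markov's inequality it gives
$$1-\theta_j\le\langle F(Q_j)\rangle+\langle\mathbf 1\{Q_j>\bar q/2\}\rangle\le(\kappa+o(1))\sqrt\lambda+O(\lambda/d^2).$$
Here $\lambda/d^2=\lambda^{3/5}=o(\sqrt\lambda)$, and no constant depends on the instance. Substituting in (EC.7) completes the proof. ∎
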